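\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPTA}{\mathrm{OPT}_{\mathrm{A}}}
\newcommand{\OPTNA}{\mathrm{OPT}_{\mathrm{NA}}}

\title{A Short Proof of the Adaptivity Gap for\\ Stochastic Monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Asadpour and Nazerzadeh: under a matroid constraint, stochastic monotone submodular maximization has adaptivity gap exactly $\frac{e}{e-1}$. Let $V(p)$ be the best non-adaptive value when each chosen element works only with probability $p$. We show that $V+V'$ is at least the value of every adaptive policy, and the upper bound follows by integration. The proof needs no relaxation, rounding, Poisson process, or potential function. It covers arbitrary distributions, randomized policies, and all monotone submodular functions on the non-negative orthant.
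\end{abstract}

\section{Introduction}

Submodular functions model diminishing returns in problems such as sensor placement, viral marketing, and capital budgeting. The feasible choices in these problems often form a matroid, and the contribution of an element is often unknown until it has been chosen. A decision maker can then either commit to a set in advance or let each choice depend on earlier outcomes. \citet{AN16}, following preliminary work by \citet{ANS08}, proved that committing in advance costs a factor of at most $\frac{e}{e-1}$, and that this factor is best possible. This paper gives an elementary proof of their theorem.

\subsection*{Setting}

In stochastic monotone submodular maximization (SMSM), each element carries an independent random value. A policy picks an independent set of a matroid and earns a monotone submodular function of the values it has picked. An \textbf{adaptive} policy sees each value before making its next choice, while a \textbf{non-adaptive} policy fixes its set at the outset. The \textbf{adaptivity gap} is the worst-case ratio between the best expected rewards of the two kinds of policy.

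\subsection*{Contributions}

The idea is to handicap the non-adaptive policy by letting each of its elements work only with probability $p$. Its optimal value $V(p)$ is a maximum of finitely many polynomials, one for each base of the matroid. An optimal base cannot be improved by a swap, and this is enough to show that
\[
V(p)+V'(p)\ \ge\ \text{the value of any adaptive policy}.
\]
Integrating from $p=0$ to $p=1$ gives the upper bound. Table~\ref{tab} shows what replaces each part of the original proof. Every step is proved below from the definitions. Our subject is the adaptivity gap theorem (Theorem~1 of \citealt{AN16}); we do not revisit the algorithms of that paper.

\begin{table}[ht]
\centering\small
\caption{The Two Proofs of the Upper Bound}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}
\hline
\textsc{Step} & \textsc{Original Proof} & \textsc{This Proof}\\ \hline\hline
Bounding adaptive policies & two extensions, $f^+$ and $f^*$ & one telescoping sum\\ \hline
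Obtaining $1-1/e$ & Poisson clocks, stochastic dominance & differentiating $V$\\ \hline
Using the matroid & base polytope, pipage rounding & the augmentation axiom\\ \hline
\end{tabular}
\end{table}

\subsection*{Related Work}

The proofs of the sharp bound that we know of have two stages. They compare the adaptive policy with a fractional policy that picks elements independently, and then round that policy to a feasible set. \citet{AN16} carry out the first stage by extending a Poisson clock argument of \citet{V07}, and the second by the pipage rounding of \citet{CCPV11}. \citet{QS22} replace pipage rounding with negatively dependent sampling. For general prefix-closed constraints, \citet{GNS17} and \citet{BSZ19} argue directly on decision trees, but obtain the constants $3$ and $2$. We take two things from \citet{AN16}. One is the tight example, which they attribute to Vondr\'ak. The other is the idea of Lemma~\ref{lem:adaptive}, which is a direct form of their inequality $f^+\le f^*$.

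The work closest to ours in technique concerns deterministic objectives. \citet{OV11} follow a local optimum while noise is gradually removed, and derive a differential inequality for its value. \citet{FW14} reach $1-1/e$ without rounding, by local search on a potential that weights the random subsets of a base. \citet{GKSS26} reach it by evaluating a base whose elements survive with probability $p$, and performing random swaps at Poisson times as $p$ grows. The weights and the swap comparison in our Lemma~\ref{lem:base} are those of their process; see also \citet{WZ26}. The form of our differential inequality is familiar from continuous greedy \citep{CCPV11}. What we add is the observation that the \emph{optimal value itself} satisfies this inequality, even against an adaptive benchmark. There is then no process or potential to design and analyze.

\subsubsection*{Organization}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:gap} contains the whole proof. Section~\ref{sec:end} closes with two remarks.

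\section{Model}\label{sec:model}

Let $N=\{1,\dots,n\}$, and let $X=(X_1,\dots,X_n)$ have independent non-negative coordinates with arbitrary distributions. The objective $f:\R_+^n\to\R_+$ is measurable, non-decreasing in each coordinate, and \emph{submodular}:
\[
f(x\vee y)+f(x\wedge y)\le f(x)+f(y).
\]
Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. As in \citet{AN16}, we assume $\E f(X)<\infty$. For $S\subseteq N$, let $x_S$ be the vector $x$ with its coordinates outside $S$ set to zero. We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$.

The constraint is a \emph{matroid} $(N,\I)$. That is, $\I$ is a non-empty family of subsets of $N$, closed under taking subsets, that satisfies the \emph{augmentation axiom}: if $I,J\in\I$ and $|I|<|J|$, then $I+j\in\I$ for some $j\in J\setminus I$. The maximal members of $\I$, called \emph{bases}, all have the same size.

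\begin{definition}[Policy]
A policy picks elements one at a time until it decides to stop, and observes $X_j$ upon picking $j$. Its decisions depend on its past observations and on random coins independent of $X$. It is feasible if the set $P$ that it picks lies in $\I$ almost surely. Its value is $\E f(X_P)$.
\end{definition}

\begin{definition}[Adaptivity Gap]
Let $F(S)=\E f(X_S)$ and $\OPTNA=\max_{S\in\I}F(S)$. Let $\OPTA$ be the supremum of the values of feasible policies. The adaptivity gap is the supremum of $\OPTA/\OPTNA$ over all instances with $\OPTNA>0$.
\end{definition}

We use submodularity only in the following form:
\begin{equation}\label{eq:dr}
f(y\vee u)-f(y)\le f(x\vee u)-f(x)\qquad\text{for all } x\le y \text{ and all } u.
\end{equation}
To obtain it, apply submodularity to $x\vee u$ and $y$, and note that $f((x\vee u)\wedge y)\ge f(x)$. By monotonicity and \eqref{eq:dr}, the marginal value
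\[
\partial_jF(T):=F(T+j)-F(T-j)=\E\big[f(X_{T-j}\vee X_{\{j\}})-f(X_{T-j})\big]
\]
is non-negative and non-increasing in $T$. It does not depend on whether $j\in T$.

\section{The Adaptivity Gap}\label{sec:gap}

\begin{theorem}[Adaptivity Gap; \citealt{AN16}]\label{thm}
Every instance of SMSM satisfies $\OPTNA\ge(1-\frac1e)\OPTA$, and the constant cannot be improved. Thus the adaptivity gap is $\frac{e}{e-1}$.
\end{theorem}

We first give the tight example. We then prove one lemma about each kind of policy and combine the two.

\subsection{A Tight Example}\label{sec:example}

Take $m\ge2$ disjoint groups of $m^2$ elements each. Every $X_j$ equals $1$ with probability $1/m$ and $0$ otherwise. A set is feasible if it has at most $m^2$ elements, and
\[
f(x)=\sum_{\text{groups }G}\ \max_{j\in G}x_j.
\]
This function is monotone. It is submodular because, within a group, the maximum of $x\vee y$ is the larger of the maxima of $x$ and $y$, while the maximum of $x\wedge y$ is at most the smaller.

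\begin{lemma}[Tightness]\label{lem:example}
In this instance, $\OPTNA\le m\big(1-(1-\frac1m)^m\big)$ and $\OPTA\ge m-\sqrt m$.
\end{lemma}

\begin{proof}
Let $q=1-1/m$. A feasible set with $k_G$ elements in each group $G$ has value $m-\sum_G q^{k_G}$. Since $\sum_G k_G\le m^2$, the AM--GM inequality bounds this by $m-mq^m$.

An adaptive policy can keep picking from the first group that has not yet produced a $1$, until every group has produced one or $m^2$ picks have been made. No group runs out earlier. Each pick is a fresh trial, so the reward is distributed as $\min\{m,B\}$ with $B\sim\mathrm{Binomial}(m^2,1/m)$. Its mean is at least $m-\E|B-m|\ge m-\sqrt{\mathbf{Var}\,B}\ge m-\sqrt m$.
\end{proof}

\subsection{A Bound on the Optimal Non-Adaptive Policy}

For $p\in[0,1]$, let $R\subseteq N$ contain each element independently with probability $p$. These are the elements that work. Define
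\[
F_p(S)=\E F(S\cap R),\qquad V(p)=\max_{S\text{ a base}}F_p(S).
\]
For fixed $S$, the value $F_p(S)$ is a polynomial in $p$. Also, $V(0)=f(0)\ge0$, and $V(1)=\OPTNA$ by monotonicity.

\begin{lemma}[Growth of an Optimal Base]\label{lem:base}
Let $0<p<1$, let $S$ be a base attaining $V(p)$, and put $w(j)=\E\,\partial_jF(S\cap R)$ for $j\in N$. Then, with $S$ held fixed in the derivative,
\[
\frac{d}{dp}F_p(S)=\sum_{i\in S}w(i)\ \ge\ \sum_{j\in I}w(j)\qquad\text{for every }I\in\I.
\]
\end{lemma}

\begin{proof}
If each $i\in S$ is given its own probability $p_i$ of lying in $R$, then $\E F(S\cap R)$ is affine in $p_i$ with slope $\E\,\partial_iF(S\cap R)$. The equality follows by the chain rule.

Suppose that $i\in S$, $j\notin S$, and $S-i+j$ is a base. Then
\begin{equation}\label{eq:swap}
\begin{aligned}
p\,w(j)\ \le\ p\,\E\,\partial_jF\big((S-i)\cap R\big)&=F_p(S-i+j)-F_p(S-i)\\
&\le F_p(S)-F_p(S-i)=p\,w(i).
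\end{aligned}
\end{equation}
The first inequality holds because $\partial_jF$ is non-increasing, and the second because $S$ is optimal. The equalities follow by conditioning on whether $j$, respectively $i$, lies in $R$.

So no swap increases the weight of $S$, and the usual argument for the greedy algorithm \citep{E71} finishes the proof. List $S=\{s_1,\dots,s_k\}$ and $I=\{t_1,\dots,t_\ell\}$ in non-increasing order of weight. Since $\ell\le k$ and $w\ge0$, it suffices to show $w(t_r)\le w(s_r)$ for each $r\le\ell$. Suppose this fails for some $r$. Augment $\{s_1,\dots,s_{r-1}\}$ by an element $j$ of $\{t_1,\dots,t_r\}$. Then $w(j)>w(s_r)$, so $j\notin S$. Augmenting further from $S$ gives a base $S-i+j$ with $i\in\{s_r,\dots,s_k\}$. Now $w(i)\le w(s_r)<w(j)$, which contradicts \eqref{eq:swap}.
\end{proof}

\subsection{A Bound on Adaptive Policies}

\begin{lemma}[Adaptive Value vs.\ Marginal Values]\label{lem:adaptive}
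If a policy picks the random set $P$, then for every fixed $T\subseteq N$,
\[
\E f(X_P)\le F(T)+\sum_{j\in N}\Prob[j\in P]\,\partial_jF(T).
\]
\end{lemma}

\begin{proof}
Let $Y$ be a copy of $X$, independent of $X$ and of the policy's coins. Starting from $Y_T$, take the maximum with the vectors $X_{\{j\}}$, $j\in P$, one at a time. The current vector is always at least $Y_{T-j}$, so \eqref{eq:dr} bounds each increment and gives
\[
f(X_P)\le f(Y_T\vee X_P)\le f(Y_T)+\sum_{j\in N}\mathbf 1_{\{j\in P\}}\big[f(Y_{T-j}\vee X_{\{j\}})-f(Y_{T-j})\big].
\]
The $j$-th bracket is a function of $Y$ and $X_j$. Its mean is $\partial_jF(T)$, since $Y_{T-j}\vee X_{\{j\}}$ is distributed as $X_{T+j}$. The policy does not see $X_j$ until it has picked $j$, so the event $\{j\in P\}$ is determined by the coins and the other coordinates of $X$. This event is therefore independent of the bracket, and taking expectations proves the lemma.
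\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Fix a feasible policy, with picked set $P$ and value $A$. Let $p$, $S$, and $w$ be as in Lemma~\ref{lem:base}. Apply Lemma~\ref{lem:adaptive} to each outcome $T$ of $S\cap R$ and average. Since $P\in\I$ almost surely, Lemma~\ref{lem:base} then gives
\begin{equation}\label{eq:key}
A\ \le\ F_p(S)+\E\sum_{j\in P}w(j)\ \le\ F_p(S)+\frac{d}{dp}F_p(S).
\end{equation}

The function $V$ is a maximum of finitely many polynomials, so it is continuous. Distinct polynomials agree at only finitely many points, so $[0,1]$ splits into finitely many intervals, on each of which a single base attains $V$. Inside each interval, \eqref{eq:key} reads $A\le V+V'$. Hence $e^p(V(p)-A)$ is non-decreasing on $[0,1]$. It starts at $V(0)-A\ge-A$, and so
\begin{equation}\label{eq:curve}
V(p)\ge(1-e^{-p})A\qquad\text{for all }p\in[0,1].
\end{equation}
Setting $p=1$ and taking the supremum over policies yields $\OPTNA\ge(1-\frac1e)\OPTA$. Letting $m\to\infty$ in Lemma~\ref{lem:example} shows that the constant is best possible. \qed

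\section{Concluding Remarks}\label{sec:end}

The bound \eqref{eq:curve} is sharp for every $p$, not only for $p=1$. In the example of Section~\ref{sec:example}, taking $q=1-p/m$ gives $V(p)\le m\big(1-(1-p/m)^m\big)$, while $\OPTA\ge m-\sqrt m$. Thus $1-e^{-p}$ is exactly the fraction that a non-adaptive policy with unreliable elements can guarantee against an adaptive policy with reliable ones.

The proof also separates the two sides of the problem. Adaptivity enters only in Lemma~\ref{lem:adaptive}, which makes no use of the constraint. The matroid axioms enter only in Lemma~\ref{lem:base}, to show that a base which no swap makes heavier has maximum weight. It would be interesting to know which other constraints allow a useful lower bound on $V'$.

\end{document}
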